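# Exact Efficiency of Semi-supervised Logistic Learning with Many Features and an Unknown Class Proportion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider logistic regression with an additional unlabeled sample whose class proportion is unknown. Zhang & Tan (2019) showed that maximum likelihood in an exponential tilt mixture model has asymptotic variance no larger than that of supervised logistic regression. Their result and its later refinements fix the dimension and require an identifiable class proportion. We prove a finite-sample formula for the error of this estimator. It holds for dimensions up to a constant fraction of the labeled sample size, for every unlabeled sample size, and down to zero class separation. We deduce that the estimator is no worse than logistic regression to first order when the dimension grows sublinearly, and we determine its gain and a matching lower bound for all estimators. Finally, we characterize when the original variance inequality is strict and find the largest possible gain.

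## 1 Introduction

Unlabeled data can improve a correctly specified logistic regression when their class proportion differs from that of the labeled data. Zhang & Tan (2019) studied this effect through a semi-supervised logistic regression (SLR) estimator. Their Proposition 3 states that its asymptotic variance matrix is no larger than that of the supervised estimator. Tian et al. (2023) extended the inequality to random sampling of labels and found equality for the logistic coefficients when the two proportions agree. Quan et al. (2024) proved semiparametric efficiency.

These results concern a fixed model as the sample sizes grow. They do not cover a dimension $d$ that grows with the labeled sample size $n$. They also exclude classes so close that the unlabeled proportion cannot be estimated. In that case a wrong estimate of the proportion biases the coefficients, so unlabeled data might do harm.

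We make three contributions, for sub-Gaussian features.

(i) We give a finite-sample formula for the error of every global maximizer of the SLR likelihood, valid for $d\le cn$. When $d\to\infty$ and $d/n\to0$, SLR is no worse than logistic regression to first order, however weak the signal. When the signal, the shift in proportions and the unlabeled fraction do not vanish, SLR is strictly better with probability tending to one, even if $d$ is a small constant multiple of $n$.

(ii) We show that the leading constant in the formula is locally minimax, even among estimators that know the unlabeled proportion.

(iii) For $d^2/n\to0$, we replace the variance inequality by an identity. It gives a necessary and sufficient condition for strict improvement and a sharp bound on the gain.

An example attaining the largest gain is given in the Supplement (Section II). All proofs are in its Section III.

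## 2 Background: exponential tilt mixture model

Let $x\in\mathbb R^{d-1}$ be a feature vector and $z=(1,x^{\mathsf T})^{\mathsf T}$. Denote the feature distributions of the two classes by $G_0$ and $G_1$. We observe three independent samples $\{x_{ji}:i=1,\dots,n_j\}$, each i.i.d. from $P_j$. The exponential tilt mixture (ETM) model (Qin 1999; Tan 2009) is
$$
P_1=G_0,\quad P_2=G_1,\quad P_3=(1-\rho^*)G_0+\rho^*G_1,\qquad \frac{dG_1}{dG_0}=\exp(\beta^{*\mathsf T}z). \tag{1}
$$
The first two samples are labeled, and $(\rho^*,\beta^*,G_0)$ are unknown. Put
$$
n=n_1+n_2,\quad N=n+n_3,\quad \pi=n_2/n,\quad \eta=n_3/N,\quad \alpha=\alpha(\rho)=(1-\eta)\pi+\eta\rho .
$$
For $a\in[0,1]$, let $D_a(u)=1-a+ae^u$ and $\sigma_a(u)=ae^u/D_a(u)$. With $(\rho_1,\rho_2,\rho_3)=(0,1,\rho)$, the SLR log-likelihood of Zhang & Tan (2019) is, up to a constant,
$$
L(\rho,\beta)=\sum_{j=1}^3\sum_{i=1}^{n_j}f_j(\rho,\beta^{\mathsf T}z_{ji}),\qquad f_j(\rho,u)=\log\frac{D_{\rho_j}(u)}{D_{\alpha(\rho)}(u)} . \tag{2}
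$$
This function is not concave in general.

Fix $b\in(0,1/2)$ and let $\mathcal I=[b,1-b]$. We write $(\hat\rho,\hat\beta)$ for any global maximizer of $L$ over $\mathcal I\times\mathbb R^d$. The supervised estimator $\tilde\beta$ maximizes $L(\pi,\cdot)$. It is the logistic regression estimator from the labeled data, with $\log(n_2/n_1)$ subtracted from the intercept.

## 3 Theory and methods

Let $P^\ell=(1-\pi)G_0+\pi G_1$, with expectation $E_\ell$. Write $\Sigma=E_\ell(zz^{\mathsf T})$, $\|v\|_W^2=v^{\mathsf T}Wv$ and $u^*=\beta^{*\mathsf T}z$. The signal strength is $s=\|\beta^*\|_\Sigma$, which is zero exactly when $G_0=G_1$. We assume model (1) and the following conditions, where $\|X\|_{\psi_a}=\inf\{c>0:E\exp(|X/c|^a)\le2\}$.

- **(A1)** $\pi,\rho^*\in\mathcal I$.
- **(A2)** $\Sigma$ is nonsingular, and $\|v^{\mathsf T}z\|_{\psi_2}\le K\|v\|_\Sigma$ under $P^\ell$ for all $v$.
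- **(A3)** $s\le B$.

There is no lower bound on $s$ and no condition on $n_3\ge0$. The letters $c$ and $C$ denote positive constants that depend only on $(b,K,B)$ and may change between occurrences. In asymptotic statements, $(b,K,B)$ are fixed and everything else may vary with $n$.

### 3.1 Information in the unlabeled data

Define the following functions of $(\rho,u)$:
$$
p_j=\frac{n_j}{N}e^{f_j},\qquad q=\sigma_\pi,\qquad w=\frac{\eta D_\rho}{D_\alpha},\qquad g=\frac{\eta(\rho-\pi)^2}{\pi(1-\pi)}\,\frac{e^u}{D_\rho D_\alpha}.
$$
A prime denotes differentiation in $u$.

**Lemma 1.** *We have $p_1=(1-w)(1-q)$, $p_2=(1-w)q$ and $p_3=w$. Moreover,*
$$
\sum_{j=1}^3p_j(f_j')^2=(1-w)\,q(1-q)\,(1+g).
$$

Thus the SLR likelihood is the supervised likelihood times a binary likelihood for whether a point is unlabeled. The second factor multiplies the information at each feature value by $1+g$. With $q$ and $g$ evaluated at $u^*$, define
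$$
H=E_\ell\{q(1-q)zz^{\mathsf T}\},\qquad F(\rho)=E_\ell\{q(1-q)g\,zz^{\mathsf T}\},\qquad J(\rho)=H+F(\rho).
$$
Notice that $J(\rho)\succeq H$ for every $\rho$, whether or not $\rho=\rho^*$.

Let $\alpha^*=\alpha(\rho^*)$ and $\Lambda=\operatorname{logit}\rho^*-\operatorname{logit}\pi$. As shown in the Supplement (Section II), the largest value of $1+g(\rho^*,\cdot)$ is
$$
\Gamma=1+\frac{\eta(\rho^*-\pi)^2}{\pi(1-\pi)\big\{\sqrt{\rho^*(1-\alpha^*)}+\sqrt{\alpha^*(1-\rho^*)}\big\}^2}\ \le\ \cosh^2(\Lambda/2). \tag{3}
$$

### 3.2 Finite-sample comparison

Our main result is the following.

**Proposition 1.** *Suppose that (A1)–(A3) hold and $d\le cn$. Fix a matrix $0\preceq W\preceq\Sigma$ and a number $1\le t\le\sqrt d$, and put*
$$
\varepsilon=\frac{t}{\sqrt d}+\sqrt{\frac dn}.
$$
*With probability at least $1-C/t^2$, both estimators exist and every choice of maximizer satisfies*
$$
\Big|\,n\|\hat\beta-\beta^*\|_W^2-\operatorname{tr}\{WJ(\hat\rho)^{-1}\}\Big|\le Cd\varepsilon, \tag{4}
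$$
$$
\Big|\,n\|\tilde\beta-\beta^*\|_W^2-\operatorname{tr}(WH^{-1})\Big|\le Cd\varepsilon, \tag{5}
$$
$$
n\eta s^2(\hat\rho-\rho^*)^2\le Cd\varepsilon . \tag{6}
$$
*If $s>0$, then (4) also holds with $J(\rho^*)$ in place of $J(\hat\rho)$, after adding $Cd\{d\varepsilon/(ns^2)\}^{1/2}$ to its right side.*

Bound (6) explains why weak identification does no harm. A wrong value of $\rho$ produces a squared bias of order at most $\eta s^2(\rho-\rho^*)^2$. A standard rate argument bounds this by $Cd/n$, which is as large as the variance and cannot decide the comparison. Bound (6) gains the factor $\varepsilon$. The bias is therefore negligible even when $\hat\rho$ is inconsistent, and the remaining error is governed by $J(\hat\rho)\succeq H$.

To state the consequences for prediction, define the excess logistic risk
$$
\mathcal E(\beta)=E_\ell\,\mathrm{KL}\{q(u^*)\,\|\,q(\beta^{\mathsf T}z)\},
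$$
where KL is the Kullback–Leibler divergence between Bernoulli distributions.

**Proposition 2.** *Suppose that (A1)–(A3) hold and $d\to\infty$.*

*(i) If $d/n\to0$, then $\mathcal E(\hat\beta)/\mathcal E(\tilde\beta)\le1+o_p(1)$.*

*(ii) If also $ns^2/(\sqrt d+d^{3/2}/\sqrt n)\to\infty$, then*
$$
\frac{\mathcal E(\hat\beta)}{\mathcal E(\tilde\beta)}=\frac{\operatorname{tr}\{HJ(\rho^*)^{-1}\}}{d}+o_p(1),\qquad 
\frac1\Gamma\le\frac{\operatorname{tr}\{HJ(\rho^*)^{-1}\}}{d}\le\frac1{1+c\eta(\rho^*-\pi)^2}.
$$

*(iii) For every $\gamma>0$ there is $\kappa=\kappa(b,K,B,\gamma)>0$ with the following property. If $s\ge\gamma$, $\eta(\rho^*-\pi)^2\ge\gamma$ and $d\le\kappa n$, then $P\{\mathcal E(\hat\beta)\le(1-\kappa)\mathcal E(\tilde\beta)\}\to1$.*

These statements compare the realized errors of the two estimators on the same data. The signal condition in (ii) holds whenever $s^2$ is at least of order $d/n$, the order of the supervised squared error.

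### 3.3 Optimality

The next result concerns the leading constant and the signal condition.

**Proposition 3.** *(i) Fix a model satisfying (A1)–(A3), a matrix $0\preceq W\preceq\Sigma$, and $h\ge1$ with $\varrho=h\sqrt{d/n}\le c$. There is a family $\mathcal P$ of ETM models containing the given one such that every estimator $T$ satisfies*
$$
\sup_{\mathcal P}E\min\{n\|T-\beta\|_W^2,\ Ch^2d\}\ \ge\ \operatorname{tr}\{WJ(\rho^*)^{-1}\}-Cd\,(h^{-2}+\varrho+d^{-1}).
$$
*Here $\beta$ is the coefficient vector of a member of $\mathcal P$. Each member has proportion $\rho^*$, has $\|\beta-\beta^*\|_\Sigma\le C\varrho$, and satisfies (A1)–(A3) with $(K,B)$ replaced by $(C,C)$.*

*(ii) Let $n_1=n_2=n/2$, $n_3=n$, $G_0=N(0,I)$ and $G_1=N(\theta,I)$, with $\theta\in\{-\tau,\tau\}^{d-1}$. Suppose that $d\to\infty$, $d/n\to0$ and $ns^2=o(\sqrt d)$. Then no estimator $T$ satisfies*
$$
n\|T-\beta^*\|_H^2=\operatorname{tr}\{HJ(\rho^*)^{-1}\}+o_p(d)
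$$
*uniformly over these $\theta$ and $\rho^*\in\{1/4,1/2\}$.*

Suppose that $d\to\infty$, $d/n\to0$ and $ns^2/d\to\infty$. For each fixed $h$, Proposition 1 shows that the supremum in (i) equals $\operatorname{tr}\{WJ(\rho^*)^{-1}\}+o(d)$ for $T=\hat\beta$; see Section III.7. Letting $h\to\infty$ shows that SLR is locally asymptotically minimax.

When $d^2=O(n)$, the condition of Proposition 2(ii) reads $ns^2/\sqrt d\to\infty$. Part (ii) shows that the order $\sqrt d$ cannot be lowered.

### 3.4 Exact variance reduction

We now return to variance matrices. With $q$ and $g$ at the true values, define a symmetric matrix $F^\circ$ by
$$
v^{\mathsf T}F^\circ v=\min_{a_0,a_1\in\mathbb R}E_\ell\Big[q(1-q)\,g\,\Big(v^{\mathsf T}z-\frac{a_0}{q}-\frac{a_1}{1-q}\Big)^2\Big]. \tag{7}
$$
With $e_0=(1,0,\dots,0)^{\mathsf T}$, put
$$
V=(H+F^\circ)^{-1}-\frac{e_0e_0^{\mathsf T}}{\pi(1-\pi)},\qquad V^\ell=H^{-1}-\frac{e_0e_0^{\mathsf T}}{\pi(1-\pi)} .
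$$

**Proposition 4.** *Suppose that (A1)–(A3) hold and $d^2/n\to0$, where $d$ may be fixed. Suppose that $s$, $\eta$ and the distance from $\rho^*$ to the endpoints of $\mathcal I$ are bounded away from zero.*

*(i) For any deterministic $v$ with $v^{\mathsf T}\Sigma^{-1}v=1$, the bounded Lipschitz distance between the law of $\sqrt n\,v^{\mathsf T}(\hat\beta-\beta^*)$ and $N(0,v^{\mathsf T}Vv)$ tends to zero. The same holds for $\tilde\beta$ with $V^\ell$.*

*(ii) If $\rho^*=\pi$, then $V=V^\ell$. Otherwise $V^\ell-V\succeq0$ has rank at least $d-2$. It is then positive definite if and only if no $v\ne0$ satisfies $v^{\mathsf T}z=a_0/q+a_1/(1-q)$ almost surely for some $a_0,a_1$. This condition holds whenever $x$ has a Lebesgue density.*

*(iii) For every slope contrast, that is, every $v$ with $v^{\mathsf T}e_0=0$, we have $v^{\mathsf T}V^\ell v\le\Gamma\,v^{\mathsf T}Vv$. The constant $\Gamma$ is attained.*

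For features with a density, any shift in class proportions therefore improves every coefficient strictly. The gain is limited by (3), however many unlabeled points are available. For example, if the odds of the two proportions differ by a factor of 4, the relative efficiency for a slope is at most $25/16$.

## 4 Related work

**ETM models.** Qin (1999) and Tan (2009) developed likelihood theory for model (1). The objective (2), its representation through Kullback–Leibler divergence, and the stationarity argument in Section III.8 are due to Zhang & Tan (2019). The equality case $\rho^*=\pi$ is due to Tian et al. (2023). Quan et al. (2024) proved asymptotic normality and semiparametric efficiency for bounded features of fixed dimension, and commented on the case $n/N\to0$. In fixed dimension, the new content of Proposition 4 is the form (7), the strictness criterion and the constant $\Gamma$. The intercept correction in $V^\ell$ is classical (Prentice & Pyke 1979).

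**Informative missing labels.** The idea that the indicator of a missing label contributes its own Fisher information appears in Ahfock & McLachlan (2020); see also Setoudehtazang & McLachlan (2026). Lemma 1 is an elementary decomposition of this kind for model (1), where $G_0$ is unspecified.

**Growing dimension.** Supervised logistic regression has an extensive finite-sample theory (Ostrovskii & Bach 2021; Chardon et al. 2024), and we include (5) only as the benchmark. Our local expansions use chaining in the manner of He & Shao (2000) and Spokoiny (2012). The additional difficulties here are a nonconcave objective, an unrestricted ratio $N/n$, and a parameter $\rho$ whose information may vanish.

**Weak identification.** The mechanism behind (6) resembles the consistency of limited information maximum likelihood with many weak instruments, where a square-root threshold also occurs (Chao & Swanson 2005). Our lower bounds use the van Trees inequality (Gill & Levit 1995) and the second moment method of signal detection (Ingster & Suslina 2003).

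## 5 Conclusion

We determine the leading error of semi-supervised logistic regression in growing dimension and show that it is optimal. The comparison with supervised learning does not require an identifiable class proportion.

The analysis assumes a correct model, sub-Gaussian features, bounded signal, and maximization of $\rho$ over a compact subinterval of $(0,1)$. When $d/n$ tends to a small positive constant, we obtain strict improvement but not the exact limiting risk. That limit, penalized estimation, and convergence of EM algorithms to a global maximizer are left for future work.

## References

Ahfock, D. & McLachlan, G.J. (2020) An apparent paradox: a classifier based on a partially classified sample may have smaller expected error rate than that if the sample were completely classified. *Statistics and Computing*, 30, 1779–1790.

Chao, J.C. & Swanson, N.R. (2005) Consistent estimation with a large number of weak instruments. *Econometrica*, 73, 1673–1692.

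Chardon, H., Lerasle, M. & Mourtada, J. (2024) Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Gill, R.D. & Levit, B.Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

He, X. & Shao, Q.-M. (2000) On parameters of increasing dimensions. *Journal of Multivariate Analysis*, 73, 120–135.

Ingster, Y.I. & Suslina, I.A. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Ostrovskii, D.M. & Bach, F. (2021) Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics*, 15, 326–391.

Prentice, R.L. & Pyke, R. (1979) Logistic disease incidence models and case-control studies. *Biometrika*, 66, 403–411.

Qin, J. (1999) Empirical likelihood ratio based confidence intervals for mixture proportions. *Annals of Statistics*, 27, 1368–1384.

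Quan, Z., Lin, Y., Chen, K. & Yu, W. (2024) Efficient semi-supervised inference for logistic regression under case-control studies. arXiv:2402.15365.

Setoudehtazang, F. & McLachlan, G.J. (2026) Informative label missingness in multiclass classification: information geometry and excess risk. arXiv:2608.30561.

Spokoiny, V. (2012) Parametric estimation. Finite sample theory. *Annals of Statistics*, 40, 2877–2909.

Tan, Z. (2009) A note on profile likelihood for exponential tilt mixture models. *Biometrika*, 96, 229–236.

Tian, Y., Zhang, X. & Tan, Z. (2023) On semi-supervised estimation using exponential tilt mixture models. arXiv:2311.08504.

Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press.

Zhang, X. & Tan, Z. (2019) Semi-supervised logistic learning based on exponential tilt mixture models. arXiv:1906.07882.

---

# Supplementary Material

## I Introduction

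Section II verifies (3) and shows that $\Gamma$ is attained. Section III contains the proofs. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The symbol $O(\cdot)$ refers to these norms, with constants depending only on $(b,K,B)$.

## II Illustration

By the inequality of arithmetic and geometric means,
$$
\begin{aligned}
e^{-u}D_\rho D_\alpha&=(1-\rho)(1-\alpha)e^{-u}+\rho\alpha e^u+\rho(1-\alpha)+\alpha(1-\rho)\\
&\ge\big\{\sqrt{\rho(1-\alpha)}+\sqrt{\alpha(1-\rho)}\big\}^2,
\end{aligned}
$$
with equality at a single point $u_0$. This gives the formula in (3). Since $D_\alpha\ge\eta D_\rho$ and $D_\rho^2\ge4\rho(1-\rho)e^u$, we also have
$$
g(\rho^*,u)\le\frac{(\rho^*-\pi)^2}{4\pi(1-\pi)\rho^*(1-\rho^*)}=\sinh^2(\Lambda/2),
$$
which gives the inequality in (3).

Now fix $(\pi,\rho^*,\eta)$ and the corresponding $u_0$, and let $d\ge3$. Under $G_0$, let the first feature $x^{(1)}$ have a nondegenerate, finitely supported distribution with an atom at $u_0$ and $E\exp(x^{(1)})=1$. Let the other $d-2$ features be independent random signs multiplied by $1\{x^{(1)}=u_0\}$. Take $u^*=x^{(1)}$. Conditions (A2) and (A3) hold with constants free of $d$.

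The last $d-2$ features have conditional mean zero given $x^{(1)}$. Hence $H$, $F(\rho^*)$ and $F^\circ$ are block diagonal. On the block of those features, $F^\circ=F(\rho^*)=(\Gamma-1)H$. Each of their coefficients has variance ratio exactly $\Gamma$, and $d^{-1}\operatorname{tr}\{HJ(\rho^*)^{-1}\}\to1/\Gamma$ as $d\to\infty$.

## III Technical details

### III.1 Proof of Lemma 1 and basic bounds

The identity $D_\alpha=(1-\eta)D_\pi+\eta D_\rho$ gives $1-w=(1-\eta)D_\pi/D_\alpha$, and hence the formulas for $p_j$. Put $R_j=1\{j=3\}$ and $k=\log(D_\rho/D_\pi)$. Then
$$
k'=\sigma_\rho-q=\frac{(\rho-\pi)e^u}{D_\rho D_\pi},\qquad w(k')^2=q(1-q)g,\qquad\sigma_\alpha=q+wk' .
$$
Differentiation gives
$$
f_j'=(1-R_j)(\rho_j-q)+(R_j-w)k',\qquad\partial_\rho f_j=(R_j-w)\frac{\sigma_\rho-\rho}{\rho(1-\rho)} . \tag{S1}
$$
If $j$ is drawn with probabilities $p_j$, then $(1-R_j)(\rho_j-q)$ and $R_j-w$ are centered and uncorrelated. Their variances are $(1-w)q(1-q)$ and $w(1-w)$. This proves Lemma 1. ∎

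All our statements are equivariant under invertible affine maps of $x$, so from now on we take $\Sigma=I$. For $\rho\in\mathcal I$, let $dP_j^\rho=D_{\rho_j}(u^*)dG_0$ and $d\mu^\rho=D_{\alpha(\rho)}(u^*)dG_0$. With $p_j$ and $w$ evaluated at $(\rho,u^*)$,
$$
n_j\,dP_j^\rho=Np_j\,d\mu^\rho,\qquad N(1-w)\,d\mu^\rho=n\,dP^\ell . \tag{S2}
$$
Write $\mu=\mu^{\rho^*}$, and let $E_j$ denote expectation under $P_j$. Define weights $\omega_1=\omega_2=1$ and $\omega_3=1-\eta$. Then $n_3\omega_3=n\eta$, so $\sum_jn_j\omega_j\le2n$. We use four elementary bounds.

**(B1)** We have $P_j\le P^\ell/b$, so $\|v^{\mathsf T}z\|_{\psi_2}\le C|v|$ under each $P_j$. Any two mixtures of $G_0$ and $G_1$ with proportions in $\mathcal I$ have density ratio in $[b,1/b]$.

**(B2)** On $\mathcal I\times\mathbb R$, all partial derivatives of $f_j$ of orders one to three are bounded by $C\omega_j$, and $|f_3|\le C\omega_3$.

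Indeed, $\partial_u\log D_a=\sigma_a$ and $\partial_a\log D_a=(\sigma_a-a)/\{a(1-a)\}$. These functions have bounded derivatives of each order on $\mathcal I\times\mathbb R$. For $j=3$, use
$$
f_3=(1-\eta)(\rho-\pi)\int_0^1\partial_a\log D_a\big|_{a=\alpha+y(\rho-\alpha)}\,dy .
$$

**(B3)** Let $R$ be a constant and $|\beta|\le R$. The Cauchy–Schwarz and Chebyshev inequalities give a constant $T_0$ such that $E_\ell[zz^{\mathsf T}1\{|\beta^{\mathsf T}z|\le T_0\}]\succeq I/2$. Hence the Hessian of $\mathcal E$ is at least $cI$ on this ball. The same truncation and the formula for $g$ give
$$
cI\preceq H\preceq J(\rho)\preceq CI,\qquad F(\rho)\succeq c\eta(\rho-\pi)^2I,\qquad\|\partial_\rho J(\rho)\|\le C\eta .
$$

**(B4)** For $a\in\mathcal I$, we have $b\max(1,e^u)\le D_a(u)\le\max(1,e^u)$. Therefore
$$
\tfrac12\min(|u|,1)\le|e^u-1|/D_a(u)\le|u|/b .
$$
The Paley–Zygmund inequality gives $P^\ell(u^{*2}\ge s^2/2)\ge c$. Since $s\le B$, it follows that $E_\ell\min(u^{*2},1)\ge cs^2$.

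### III.2 Proof of Proposition 1

Let $M=EL$, and let $\nabla$ denote the gradient in $\beta$. Put $\Delta=\beta-\beta^*$ and
$$
\delta(\rho)=\sqrt\eta\,s\,(\rho-\rho^*),\qquad S(\rho)=n^{-1/2}\nabla(L-M)(\rho,\beta^*),
$$
$$
Z(\rho)=(L-M)(\rho,\beta^*)-(L-M)(\rho^*,\beta^*).
$$
Write $\hat\Delta=\hat\beta-\beta^*$ and $\hat\delta=\delta(\hat\rho)$.

The proof rests on Lemmas S1–S3, stated at the end of this subsection. We work on the event of Lemma S2 with $m=d$ and $r=\sqrt{d/n}$, and on the events of Lemma S3 with $A=J^{-1}$ and $A=J^{-1}WJ^{-1}$. Their intersection has probability at least $1-C/t^2$. Note that $d\varepsilon=t\sqrt d+dr\ge t^2$.

*Step 1: localization.* We have $L(\rho,0)=0$. By Lemma S2(i), maximizers exist and satisfy $|\hat\beta|\le R$ for a constant $R\ge B+1$. Lemmas S1(i), S2(ii) and S3 give
$$
0\le L(\hat\rho,\hat\beta)-L(\rho^*,\beta^*)\le-cn(|\hat\Delta|^2+\hat\delta^2)+Cnr|\hat\Delta|+t\sqrt n\,|\hat\delta| .
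$$
Since $t\le\sqrt n\,r$, we obtain
$$
|\hat\Delta|+|\hat\delta|\le C_1r . \tag{S3}
$$
Lemma S2(ii) also gives $|S(\rho)|\le C\sqrt d$. Enlarge $C_1$ so that $|J^{-1}S|\le C_1\sqrt d$ for all $\rho$. This choice does not depend on Lemma S2(iii), which we now use with this $C_1$.

*Step 2: local expansion.* Let $a(\rho)$ be as in Lemma S1 and put $Y=S+\sqrt n\,\delta a$. Suppose that $|\delta|\le C_1r$ and $|\Delta|\le C_1r$. Then $|Y|\le C\sqrt d$, and Lemmas S1(ii) and S2(iii) give
$$
\nabla L(\rho,\beta^*+\Delta)=\sqrt n\,Y-nJ\Delta+O(d). \tag{S4}
$$
Integrating along a segment gives
$$
L(\rho,\beta^*+\Delta)-L(\rho,\beta^*)=\sqrt n\,Y^{\mathsf T}\Delta-\tfrac n2\Delta^{\mathsf T}J\Delta+O(dr). \tag{S5}
$$

*Step 3: proof of (6).* The point is that fitting noise gains about $d/2$ in log-likelihood at every relevant $\rho$, so this gain cancels.

At $\rho=\rho^*$, take $\Delta=n^{-1/2}J^{-1}S$ in (S5). Lemma S3 gives
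$$
L(\hat\rho,\hat\beta)-L(\rho^*,\beta^*)\ge\tfrac12S^{\mathsf T}J^{-1}S-Cdr\ge\tfrac d2-Cd\varepsilon . \tag{S6}
$$
For the rest of the proof, evaluate $S,Y,J,a$ at $\hat\rho$. Maximizing the quadratic in (S5) and using Lemma S3 gives
$$
\begin{aligned}
L(\hat\rho,\hat\beta)-L(\hat\rho,\beta^*)&\le\tfrac12Y^{\mathsf T}J^{-1}Y+Cdr\\
&\le\tfrac d2+\tfrac n2\hat\delta^2a^{\mathsf T}J^{-1}a+t\sqrt n\,|\hat\delta|+Cd\varepsilon .
\end{aligned}\tag{S7}
$$
Next, integration of Lemma S1(ii) shows that
$$
M(\hat\rho,\beta^*+\hat\delta J^{-1}a)=M(\hat\rho,\beta^*)+\tfrac n2\hat\delta^2a^{\mathsf T}J^{-1}a+O(dr).
$$
By Lemma S1(i), the left side is at most $M(\rho^*,\beta^*)-cn\hat\delta^2$. Adding $Z(\hat\rho)$, we obtain
$$
L(\hat\rho,\beta^*)-L(\rho^*,\beta^*)\le-\tfrac n2\hat\delta^2a^{\mathsf T}J^{-1}a-cn\hat\delta^2+t\sqrt n\,|\hat\delta|+Cdr . \tag{S8}
$$
Add (S7) and (S8) and compare with (S6). This yields $cn\hat\delta^2\le2t\sqrt n\,|\hat\delta|+Cd\varepsilon$. Hence $n\hat\delta^2\le C(t^2+d\varepsilon)\le Cd\varepsilon$, which is (6).

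*Step 4: proof of (4) and (5).* The gradient in $\beta$ vanishes at a maximizer, even if $\hat\rho$ is an endpoint of $\mathcal I$. Thus (S4) gives $\sqrt n\,\hat\Delta=J^{-1}Y+O(d/\sqrt n)$. With $A=J^{-1}WJ^{-1}$,
$$
n\|\hat\Delta\|_W^2=S^{\mathsf T}AS+2\sqrt n\,\hat\delta\,a^{\mathsf T}AS+O(n\hat\delta^2+dr).
$$
By Lemma S3 and (S3), the first term is $\operatorname{tr}(WJ^{-1})+O(d\varepsilon)$. The second is at most $t^2+n\hat\delta^2$ in absolute value. Now (6) gives (4).

If $n_3=0$, then $J=H$ and $\hat\beta=\tilde\beta$. So (5) is (4) applied to the labeled data alone. Finally, (B3) gives
$$
\big|\operatorname{tr}[W\{J(\hat\rho)^{-1}-J(\rho^*)^{-1}\}]\big|\le Cd\eta|\hat\rho-\rho^*|,
$$
and the last assertion follows from (6). ∎

The three lemmas follow. In them, constants may also depend on the stated constants $R$, $C_1$ and $C_2$.

**Lemma S1.** *(i) For a constant $R\ge B$, all $\rho\in\mathcal I$ and all $|\beta|\le R$,*
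$$
M(\rho^*,\beta^*)-M(\rho,\beta)\ge cn\{|\Delta|^2+\delta(\rho)^2\}.
$$
*(ii) There is a deterministic smooth vector function $a(\rho)$, with $|a|+|\partial_\rho a|\le C$, such that for all $\rho\in\mathcal I$ and all $\Delta$,*
$$
\nabla M(\rho,\beta^*+\Delta)=n\delta a-nJ\Delta+O\{n(|\delta||\Delta|+|\Delta|^2)\}.
$$

**Lemma S2.** *Let $d\le m\le cn$ and $r=\sqrt{m/n}$, and fix constants $R$ and $C_1$. With probability at least $1-Ce^{-m}$, the following hold for all $\rho\in\mathcal I$.*

*(i) $L(\rho,\beta)\le Cn-cn|\beta|$ for all $\beta$, with constants free of $R$ and $C_1$.*

*(ii) $|\nabla(L-M)(\rho,\beta)|\le Cnr$ for all $|\beta|\le R$, with a constant free of $C_1$.*

*(iii) $|\nabla(L-M)(\rho,\beta^*+\Delta)-\sqrt n\,S(\rho)|\le Cm$ for all $|\Delta|\le C_1r$.*

**Lemma S3.** *Let $d\le n$ and $t\ge1$. Let $A(\rho)$ be a deterministic, smooth, symmetric matrix function with $\|A\|+\|\partial_\rho A\|\le C_2$. With probability at least $1-C/t^2$, for all $\rho\in\mathcal I$,*
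$$
|Z|\le t\sqrt n\,|\delta|,\qquad|a^{\mathsf T}AS|\le t,\qquad|S^{\mathsf T}AS-\operatorname{tr}(AJ)|\le t\sqrt d+C(1+d|\delta|).
$$

### III.3 Proof of Lemma S1

(i) Put $u=\beta^{\mathsf T}z$. Lemma 1 and (S2) give
$$
M(\rho^*,\beta^*)-M(\rho,\beta)=n\mathcal E(\beta)+N\int\mathrm{KL}\{w(\rho^*,u^*)\,\|\,w(\rho,u)\}\,d\mu . \tag{S9}
$$
By (B3), the first term is at least $cn|\Delta|^2$. This suffices when $\eta=0$.

If $\eta>0$, then $\operatorname{logit}w=\operatorname{logit}\eta+k$ with $|k|\le\log(1/b)$. On this range of logits, the Bernoulli variance is at least $b\eta(1-\eta)$. Moreover, $N\eta(1-\eta)=n\eta$ and $\mu\ge bP^\ell$. By Taylor's theorem in the logit, the second term of (S9) is at least
$$
cn\eta\,E_\ell\{k(\rho,u)-k(\rho^*,u^*)\}^2 .
$$
By the mean value theorem in $\rho$, (B4), and $|k'|\le1$,
$$
cs^2(\rho-\rho^*)^2\le E_\ell\{k(\rho,u^*)-k(\rho^*,u^*)\}^2\le2E_\ell\{k(\rho,u)-k(\rho^*,u^*)\}^2+2|\Delta|^2 .
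$$
Multiplying by $n\eta$ shows that $n\delta^2$ is also at most a constant times (S9).

(ii) Evaluate all functions at $(\rho,u^*)$. Differentiating $\sum_jp_j=1$ gives $\sum_jp_jf_j'=0$ and $\sum_jp_j\{f_j''+(f_j')^2\}=0$. By (S2) and Lemma 1,
$$
\sum_jn_j\int f_j'z\,dP_j^\rho=0,\qquad-\sum_jn_j\int f_j''zz^{\mathsf T}dP_j^\rho=\sum_jn_j\int(f_j')^2zz^{\mathsf T}dP_j^\rho=nJ(\rho).
$$
The true distributions differ from $P_j^\rho$ only for $j=3$, where
$$
dP_3-dP_3^\rho=(\rho^*-\rho)\chi\,dP^\ell,\qquad\chi=(e^{u^*}-1)/D_\pi(u^*).
$$
By (B4), $E_\ell\chi^2\le Cs^2$. It follows that $\nabla M(\rho,\beta^*)=n\delta a$, where
$$
a(\rho)=-\frac{\sqrt\eta}{s\,\omega_3}E_\ell(f_3'\chi z),
$$
and $a=0$ if $s=0$. The bounds on $a$ and $\partial_\rho a$ follow from (B2) and the Cauchy–Schwarz inequality. The same argument, with $E_\ell(v^{\mathsf T}z)^4\le C|v|^4$, gives
$$
\nabla^2M(\rho,\beta^*)=-nJ+O(n|\delta|),\qquad\sum_jn_jE_j\{(f_j')^2zz^{\mathsf T}\}=nJ+O(n|\delta|). \tag{S10}
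$$
By (B1) and (B2), the third derivatives of $M$ in unit directions are bounded by $Cn$. Taylor's theorem completes the proof. ∎

### III.4 Proof of Lemma S2

We first record a chaining bound. Let $\Theta$ lie in a ball of constant radius in $\mathbb R^{3d}$. Let $\xi_{ji}(\theta)$ be a function of $x_{ji}$, continuous in $\theta\in\Theta$, such that for some $\lambda>0$,
$$
\|\xi_{ji}(\theta)\|_{\psi_1}\le\lambda\omega_j,\qquad\|\xi_{ji}(\theta)-\xi_{ji}(\bar\theta)\|_{\psi_1}\le\lambda\omega_j|\theta-\bar\theta| .
$$
We claim that, with probability at least $1-Ce^{-m}$,
$$
\sup_{\theta\in\Theta}\Big|\sum_{j,i}\{\xi_{ji}(\theta)-E\xi_{ji}(\theta)\}\Big|\le C\lambda\sqrt{nm}. \tag{S11}
$$

Consider independent centered variables with $\psi_1$ norms at most $\lambda\omega_j$. Since $\sum_jn_j\omega_j^2\le2n$, Bernstein's inequality (Vershynin 2018, Theorem 2.8.1) bounds the absolute value of their sum by $C\lambda(\sqrt{ny}+y)$ with probability at least $1-2e^{-y}$.

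For $l\ge0$, choose a $2^{-l}$-net of $\Theta$ with at most $(C2^l)^{3d}$ points. Link each point at level $l\ge1$ to a nearest point at level $l-1$. Apply Bernstein's inequality to all points at level zero and all links, with $y=C(l+1)m$ at level $l$. For large $C$, the failure probabilities sum to at most $Ce^{-m}$. Since $m\le n$, level $l$ contributes at most $C\lambda2^{-l}(l+1)\sqrt{nm}$. Summation over $l$ and continuity prove (S11).

(i) Write $u_+$ and $u_-$ for the positive and negative parts of $u$. We have $f_1\le C-u_+$, $f_2\le C-u_-$ and $f_3\le C\omega_3$. It therefore suffices to show that
$$
\sum_i(v^{\mathsf T}z_{1i})_++\sum_i(v^{\mathsf T}z_{2i})_-\ge cn\quad\text{for all unit }v .
$$
By the Cauchy–Schwarz inequality, the expectation of the left side is at least
$$
nE_\ell\{q(1-q)|v^{\mathsf T}z|\}\ge n\,(v^{\mathsf T}Hv)^2/E_\ell|v^{\mathsf T}z|^3\ge cn .
$$
Apply (S11) with $\theta=v$ and $\lambda=C$, and use $m\le cn$ with a small enough constant.

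(ii) Apply (S11) to $\xi=f_j'(\rho,\beta^{\mathsf T}z)\,v^{\mathsf T}z$, with $\theta=(\rho,\beta,v)$ and $|v|=1$. Its conditions hold with $\lambda=C$, by (B1), (B2) and the inequality $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.

(iii) Apply (S11) to
$$
\xi=\{f_j'(\rho,u^*+r\,h^{\mathsf T}z)-f_j'(\rho,u^*)\}\,v^{\mathsf T}z,\qquad\theta=(\rho,h,v),\quad|h|\le C_1,\quad|v|=1 .
$$
The bounds on $f_j''$ and $\partial_\rho f_j''$ show that its conditions hold with $\lambda=Cr$. Finally, $r\sqrt{nm}=m$. ∎

### III.5 Proof of Lemma S3

A continuously differentiable process $X$ on $\mathcal I$ satisfies
$$
E\sup_{\mathcal I}X^2\le C\int_{\mathcal I}\{EX^2+E(\partial_\rho X)^2\}\,d\rho . \tag{S12}
$$
We apply (S12) and Markov's inequality three times.

First, $f_j(\rho,0)=0$ for all $\rho$. For $j=1,2$, each derivative in $\rho$ brings a factor $\eta$. Hence, for $l=1,2$,
$$
|\partial_\rho^lf_j|\le C\eta|u|\quad(j=1,2),\qquad|\partial_\rho^lf_3|\le C\omega_3|u| .
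$$
Thus $E(\partial_\rho^lZ)^2\le C(n\eta^2+n_3\omega_3^2)s^2\le Cn\eta s^2$. Apply (S12) to $\partial_\rho Z$ and integrate from $\rho^*$ to obtain the first bound.

Second, both $S$ and $\partial_\rho S$ have the form $n^{-1/2}\sum_{j,i}\xi_{ji}$, with independent centered vectors satisfying $E(v^{\mathsf T}\xi_{ji})^4\le C\omega_j^4|v|^4$. Their covariance matrices have norm at most $C$. Applying (S12) to $a^{\mathsf T}AS$ gives the second bound.

Third, index all observations by a single letter $i$, with weights $\omega_{(i)}$. Let $n^{-1/2}\sum_i\xi_i$ and $n^{-1/2}\sum_i\bar\xi_i$ each be one of $S$ and $\partial_\rho S$, and let $A_0$ be deterministic with $\|A_0\|\le C$. Consider the form $n^{-1}\sum_{i,l}\xi_i^{\mathsf T}A_0\bar\xi_l$. Its diagonal part has variance at most
$$
Cn^{-2}\sum_iE(|\xi_i|^2|\bar\xi_i|^2)\le Cd^2/n\le Cd .
$$
In its off-diagonal part, terms from distinct unordered pairs are uncorrelated. That part has variance at most $Cn^{-2}\sum_{i,l}\omega_{(i)}^2\omega_{(l)}^2d\le Cd$.

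The quantity $S^{\mathsf T}AS$ is one such form, and its derivative in $\rho$ is a sum of three. By (S12), $\sup_\rho|S^{\mathsf T}AS-E(S^{\mathsf T}AS)|\le t\sqrt d$ with probability at least $1-C/t^2$.

It remains to compute the mean. Put $\nu_j=E_j(f_j'z)$, so that $|\nu_j|\le C\omega_j$. By (S10),
$$
\operatorname{var}(S)=J+O(|\delta|)-n^{-1}\sum_jn_j\nu_j\nu_j^{\mathsf T}.
$$
Hence $E(S^{\mathsf T}AS)=\operatorname{tr}(AJ)+O(d|\delta|+1)$. ∎

### III.6 Proof of Proposition 2

Taylor's theorem gives $2\mathcal E(\beta)=\|\Delta\|_H^2+O(|\Delta|^3)$. Take $W=H$ in Proposition 1. On the event used in its proof, (S3) holds for both estimators, so
$$
2n\mathcal E(\hat\beta)=\operatorname{tr}\{HJ(\hat\rho)^{-1}\}+O(d\varepsilon),\qquad2n\mathcal E(\tilde\beta)=d+O(d\varepsilon).
$$
Part (i) follows from $J(\hat\rho)\succeq H$ on taking $t=d^{1/4}$.

For (ii), let $t\to\infty$ so slowly that $\varepsilon\to0$ and $d\varepsilon/(ns^2)\to0$. Then use the last assertion of Proposition 1. The bounds on the trace follow from
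$$
c\eta(\rho^*-\pi)^2H\preceq F(\rho^*)\preceq(\Gamma-1)H .
$$

For (iii), take $t=d^{1/4}$, so that $\varepsilon\le\sqrt\kappa+o(1)$. For small $\kappa$, with probability tending to one,
$$
\mathcal E(\hat\beta)/\mathcal E(\tilde\beta)\le(1+c\gamma)^{-1}+C(1+\gamma^{-1})\sqrt\kappa+o(1).
$$
The right side is eventually below $1-\kappa$ if $\kappa$ is small enough. ∎

### III.7 Proof of Proposition 3

(i) We perturb the coefficients while keeping the pooled distribution $\mu$ fixed. For $\vartheta\in[-h/\sqrt n,h/\sqrt n]^{d-1}$, let the slope of $\beta=\beta(\vartheta)$ be the true slope plus $\vartheta$. Let its intercept be the unique solution of
$$
\int\sigma_{\alpha^*}(\beta^{\mathsf T}z)\,d\mu=\alpha^* .
$$
Then $dG_0^\vartheta=d\mu/D_{\alpha^*}(\beta^{\mathsf T}z)$ and $dG_1^\vartheta=e^{\beta^{\mathsf T}z}dG_0^\vartheta$ are probability measures. Together with $\rho^*$, they define the family $\mathcal P$, and $\vartheta=0$ gives the original model. Sample $j$ has density $\exp\{f_j(\rho^*,\beta^{\mathsf T}z)\}\le1/b$ with respect to $\mu$.

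The Jacobian $Q(\vartheta)=\partial\beta/\partial\vartheta^{\mathsf T}$ has first row $-\int\sigma_{\alpha^*}'x^{\mathsf T}d\mu\big/\int\sigma_{\alpha^*}'d\mu$, and its other rows form the identity. While $|\beta|\le B+1$, the denominator is at least $c$, and the first row is bounded and Lipschitz in $\beta$. Since $|\vartheta|\le\varrho\le c$, integration along rays gives
$$
|\beta-\beta^*|+\|Q(\vartheta)-Q(0)\|\le C\varrho .
$$
The labeled feature distribution of each member has density in $[b^2,b^{-2}]$ with respect to $P^\ell$. This verifies (A2) and (A3) with larger constants.

The Fisher information for $\vartheta$ is $nQ^{\mathsf T}J_\vartheta Q$, where
$$
J_\vartheta=n^{-1}\sum_jn_j\int(f_j')^2e^{f_j}zz^{\mathsf T}d\mu .
$$
By Lemma 1, $J_\vartheta$ is the matrix $J(\rho^*)$ of the member $\vartheta$. By (B1) and (B2), $J_\vartheta=J_0+O(\varrho)$.

Give the coordinates of $\vartheta$ independent prior densities proportional to $(1-n\vartheta_i^2/h^2)^2$. The prior information is $10nh^{-2}I$. Let $U$ be the gradient in $\vartheta$ of the log joint density of $\vartheta$ and the data. Suppose first that $W^{1/2}T$ is bounded. Then
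$$
E\{W^{1/2}(T-\beta)U^{\mathsf T}\}=W^{1/2}EQ,\qquad E(UU^{\mathsf T})=nE(Q^{\mathsf T}J_\vartheta Q)+10nh^{-2}I,
$$
where the first identity follows by integration by parts. Write $Q_0=Q(0)$, and note that $Q^{\mathsf T}J_\vartheta Q\succeq cI$. The matrix Cauchy–Schwarz inequality gives
$$
nE\|T-\beta\|_W^2\ge\operatorname{tr}\{WQ_0(Q_0^{\mathsf T}J_0Q_0)^{-1}Q_0^{\mathsf T}\}-Cd(h^{-2}+\varrho).
$$
The matrix $J_0^{-1}-Q_0(Q_0^{\mathsf T}J_0Q_0)^{-1}Q_0^{\mathsf T}$ has rank one and lies between $0$ and $J_0^{-1}$. So the trace is at least $\operatorname{tr}(WJ_0^{-1})-C$.

For a general $T$, let $\varrho_1=C\varrho$ bound $\|\beta-\beta^*\|_W$ over $\mathcal P$. Replace $T$ by $\beta^*$ whenever $\|T-\beta^*\|_W>2\varrho_1$. The new estimator has error at most $\min(\|T-\beta\|_W,3\varrho_1)$. Applying the preceding bound to it proves (i).

For the attainment claim in Section 3.3, observe that each member has signal at least $b(s-C\varrho)$ and second moment matrix at least $b^2I$. Apply Proposition 1 to each member with the matrix $b^2W$, and use $J_\vartheta=J_0+O(\varrho)$. Convergence of the truncated expectation follows because the truncated loss divided by $d$ is bounded.

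(ii) We use the original Gaussian coordinates. Here $u^*=\theta^{\mathsf T}x-|\theta|^2/2$ and $s^2=|\theta|^2+|\theta|^4/4$. Thus $n|\beta^*|^2=o(d)$, and in operator norm
$$
H=I/4+o(1),\qquad J(\rho^*)=\{1+2(\rho^*-1/2)^2\}I/4+o(1).
$$
The stated property would force $n|T|^2/(4d)$ to converge in probability to $1$ when $\rho^*=1/2$, and to $8/9$ when $\rho^*=1/4$.

Draw $\theta$ uniformly from $\{-\tau,\tau\}^{d-1}$. Condition on all class labels, and let $l\le2n$ of them be positive. The chi-square divergence of the resulting law from the law with $\theta=0$ is
$$
\cosh(l\tau^2)^{d-1}-1\le\exp\{2n^2|\theta|^4/(d-1)\}-1\to0 .
$$
Hence, for both values of $\rho^*$, the law of the data approaches the same null law in total variation. This contradicts the two distinct limits. ∎

### III.8 Proof of Proposition 4

In this subsection, constants may also depend on the lower bounds assumed in Proposition 4.

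(i) Step 1 of Section III.2 is valid for any $d\le m\le cn$, with $t=\sqrt m$. It gives
$$
|\hat\beta-\beta^*|+|\hat\rho-\rho^*|=O_p(\sqrt{d/n}).
$$
In particular, $\hat\rho$ is interior with probability tending to one.

*An additional estimating equation.* At an interior maximizer, let $X$ be the sum of $\sigma_\alpha-\alpha$ over all observations. Let $X_3$ be the sum of $\sigma_\rho-\rho$ over the unlabeled observations. Stationarity in the intercept and in $\rho$ gives
$$
X_3=X,\qquad\frac{X_3}{\rho(1-\rho)}=\frac{\eta X}{\alpha(1-\alpha)} .
$$
By concavity, $\alpha(1-\alpha)>\eta\rho(1-\rho)$, so $X=0$. Since
$$
w=\eta+\frac{\eta(\rho-\alpha)}{\alpha(1-\alpha)}(\sigma_\alpha-\alpha),
$$
we obtain $\sum_{j,i}(R_j-w)=0$. Put $\varphi=(1,\sigma_\rho-\rho)^{\mathsf T}$. Together with (S1), this shows that $\sum_{j,i}(R_j-w)\varphi=0$ at the maximizer.

*Projection.* At the true values, define
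$$
\Pi=E_\ell(wk'z\varphi^{\mathsf T})\{E_\ell(w\varphi\varphi^{\mathsf T})\}^{-1},\qquad\zeta=k'z-\Pi\varphi .
$$
Under $P_3$, the variable $\sigma_{\rho^*}-\rho^*$ has mean zero and, by (B1) and (B4), variance at least $cs^2$. Also $w\ge b\eta$ and $P^\ell\ge bP_3$. Hence $\|\Pi\|\le C$. By construction, $E_\ell(w\zeta\varphi^{\mathsf T})=0$.

If $\rho^*\ne\pi$, then $(1-\sigma_{\rho^*})/k'$ and $\sigma_{\rho^*}/k'$ are nonzero multiples of $1/q$ and $1/(1-q)$. Since $w(k')^2=q(1-q)g$, the least squares problem (7) gives
$$
E_\ell(w\zeta\zeta^{\mathsf T})=E_\ell(wk'\zeta z^{\mathsf T})=F^\circ . \tag{S13}
$$
If $\rho^*=\pi$, all three matrices vanish. Write $J^\circ=H+F^\circ$.

*Expansion.* Keeping $\Pi$ fixed, define functions of $(\rho,\beta)$ by
$$
\Psi_j=f_j'z-(R_j-w)\Pi\varphi,\qquad\Psi=\sum_{j,i}\Psi_j(x_{ji}).
$$
Then $\Psi(\hat\rho,\hat\beta)=0$ whenever $\hat\rho$ is interior. At the true values,
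$$
\Psi_j=(1-R_j)(\rho_j-q)z+(R_j-w)\zeta .
$$
The identity $\sum_jp_j\Psi_j=0$ holds for all $(\rho,\beta,x)$. Differentiate it and use (S1), (S2) and (S13). At the true values this gives
$$
E\Psi=0,\qquad\partial_\rho E\Psi=-\frac{nE_\ell\{w\zeta(\sigma_{\rho^*}-\rho^*)\}}{\rho^*(1-\rho^*)}=0,\qquad\frac{\partial E\Psi}{\partial\beta^{\mathsf T}}=-nJ^\circ .
$$
The function $(R_j-w)\varphi$ and its derivatives up to order two are bounded by $C\omega_j$, because $1-w=(1-\eta)D_\pi/D_\alpha$. With (B2), this bounds the second derivatives of $E\Psi$ by $Cn$.

Next let $r=\sqrt{m/n}$. Apply (S11), with $\lambda=Cr$, to
$$
v^{\mathsf T}\{\Psi_j(\rho^*+rh_0,\beta^*+rh)-\Psi_j(\rho^*,\beta^*)\}
$$
over bounded $(h_0,h)$ and unit $v$. It shows that $\Psi-E\Psi$ changes by $O(m)$ over this neighborhood. Taking $m$ to be an arbitrarily large constant multiple of $d$, we conclude that
$$
\sqrt n\,(\hat\beta-\beta^*)=(J^\circ)^{-1}n^{-1/2}\Psi(\rho^*,\beta^*)+O_p(d/\sqrt n). \tag{S14}
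$$

*Variance.* By (S2) and (S13), $\sum_jn_jE_j(\Psi_j\Psi_j^{\mathsf T})=nJ^\circ$. The means within the three samples must be subtracted. We have $n_3E_3\Psi_3=nE_\ell(w\zeta)=0$. Using $q=\sigma_{\rho^*}-k'$, we also have
$$
n_2E_2\Psi_2=nE_\ell\{q(1-q)z-wq\zeta\}=nJ^\circ e_0=-n_1E_1\Psi_1 .
$$
Therefore
$$
n^{-1}\operatorname{var}(\Psi)=J^\circ-\frac{J^\circ e_0e_0^{\mathsf T}J^\circ}{\pi(1-\pi)},
$$
and the leading term of (S14) has variance $V$. In any unit direction, the third absolute moments of its centered summands total at most $Cn^{-3/2}\sum_jn_j\omega_j^3\le Cn^{-1/2}$. The normal approximation follows by Lindeberg's replacement argument. For $\tilde\beta$, use the same expansion with $n_3=0$ and $\Pi=0$, in which case $\rho$ does not enter.

(ii) If $\rho^*=\pi$, then $g=0$ and $F^\circ=0$. Otherwise $g>0$. The matrix $V^\ell-V=H^{-1}F^\circ(J^\circ)^{-1}$ is positive semidefinite and has the rank of $F^\circ$. By (7), $F^\circ v=0$ exactly when $v^{\mathsf T}z$ lies in the span of $1/q$ and $1/(1-q)$. The map $v\mapsto v^{\mathsf T}z$ is injective by (A2), so this null space has dimension at most two.

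Suppose that $x$ has a density. An almost sure identity $v^{\mathsf T}z=a_0/q+a_1/(1-q)$ then holds for all $x$, because both sides are real analytic. The right side equals
$$
a_0+a_1+a_0\frac{1-\pi}{\pi}e^{-u^*}+a_1\frac{\pi}{1-\pi}e^{u^*}.
$$
Since $s>0$, the true slope is nonzero. Letting $x$ tend to infinity in both directions along that slope forces $a_0=a_1=0$, and hence $v=0$.

(iii) We have $F^\circ\preceq F(\rho^*)\preceq(\Gamma-1)H$, so $H^{-1}\preceq\Gamma(J^\circ)^{-1}$. The intercept correction vanishes for slope contrasts, which proves the inequality. The example in Section II attains equality. ∎
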